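# Enumerating Skip-Sliding Window Codes with One Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary skip-sliding window (SSW) code requires at least $W$ ones in a window of $L$ bits that advances $J$ bits at a time. For $L=\ell J$, Wu, Tandon, Varshney, and Motani gave two refined formulas for its generating function. One merges the states of a de Bruijn graph, and the other merges the equations of the Goulden-Jackson cluster method. We derive both from one identity, which describes appending a block to a valid sequence. The proof uses no graph, no inclusion-exclusion, and no cited theorem. It covers all $\ell,J\ge1$ and $1\le W\le \ell J$, with the same numbers of unknowns. The printed formulas need small corrections, which we justify by counterexamples. We also recover the unrefined formulas and, with more unknowns, extend the refined ones to all $L\ge J$.

## I. Introduction

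A receiver that draws its power from the signal needs ones to arrive regularly. This can be ensured by prescribing a minimum weight in every window of a given length, or only in disjoint subblocks [2]. Wu, Tandon, Varshney, and Motani [1] interpolated between these constraints by letting a window of length $L$ advance in steps of $J$.

Their main result is an exact enumeration of the resulting codes. In its refined form [1, Thms. 5 and 6], it expresses the generating function for $L=\ell J$ through either of two linear systems, with at most $\min\{J+1,W+1\}^{\ell-1}$ and $\min\{J+1,W\}^{\ell-1}$ unknowns. The first comes from taking a power of a de Bruijn graph, deleting vertices, and merging the remaining ones. The second comes from the Goulden-Jackson theorem [3], followed by a merging of cluster equations that is only sketched. The usual proof of that theorem needs inclusion-exclusion over marked words, a factorization into clusters, and a recursion for clusters [4], [5]. In later work, Shen et al. [6] relate the graph and cluster methods for general constraints, and Jiang et al. [7] compress a transfer matrix by block weights for a related constraint on adjacent blocks.

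The closest antecedent of our argument is the work of Guibas and Odlyzko [8]. Counting strings that end at their first forbidden pattern is their idea, and (7) and (8) below are weighted forms of their equations. They obtain one equation by appending a letter and the others by appending a pattern and examining its overlaps. We index the series by arbitrary suffixes, so that appending a letter is the only counting step. That step also gives the classical transfer-matrix recursion [9, Sec. 4.7].

This note does three things.

1. It proves both refined formulas from one identity, Lemma 1. On a good window one term of the identity vanishes, which gives the finite state machine. On a bad window another term vanishes, which gives the cluster equations. The saving is greatest for the second formula, where clusters are never needed.
2. It corrects the printed statements without restricting the parameters or enlarging the systems.
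3. It recovers the unrefined formulas [1, Thms. 2–4], and gives refined formulas over a larger alphabet when $J$ does not divide $L$.

Section II sets up notation and proves the identity. Section III contains the main theorems, and Section IV the other enumeration formulas. Section V treats capacity and an example, and Section VI concludes. All references to [1] are to its arXiv text.

## II. Skip-Sliding Window Codes

**Definition 1.** Let $1\le J\le L$ and $1\le W\le L$. A binary sequence of length $L+kJ$, $k\ge0$, is an *$(L,J,W)$-SSW codeword* if, for each $0\le m\le k$, positions $mJ+1,\dots,mJ+L$ hold at least $W$ ones.

Writing $M(n)$ for the number of codewords of length $n$, we seek the formal power series

$$g(x)=1+\sum_{k\ge0}M(L+kJ)\,x^{L+kJ}.$$

In Sections II and III, let $L=\ell J$. Put $z=x^J$. Cut each sequence into blocks of $J$ bits, and give a block of weight $i$ the *label* $\min\{i,W\}$. The labels form the alphabet $\mathcal V=\{0,\dots,\min\{J,W\}\}$, and the number of blocks with label $a$ is

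$$\mu(a)=\binom Ja\quad(a<W),\qquad \mu(W)=\sum_{i\ge W}\binom Ji .$$

For a word $u=u_1\cdots u_k$ over $\mathcal V$, possibly empty, put

$$\sigma(u)=\sum_j u_j,\qquad \mu(u)=\prod_j\mu(u_j),\qquad \langle u\rangle=\mu(u)z^k .$$

Exactly $\mu(u)$ binary sequences have label word $u$, and $\langle tu\rangle=\langle t\rangle\langle u\rangle$.

**Definition 2.** A word $b$ of length $\ell$ is *good* if $\sigma(b)\ge W$, and *bad* otherwise. A word of any length is *valid* if no $\ell$ consecutive letters form a bad word. It is a *first failure* if it is not valid but becomes valid when its last letter is deleted.

Every first failure ends in a bad word. A window has at least $W$ ones exactly when its label word is good, because a block of weight at least $W$ suffices by itself and all other labels are true weights. The codewords are therefore the sequences whose label words are valid and have length at least $\ell$.

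For every word $u$, define

$$F_u=\sum_{\substack{t\text{ valid}\\ t\text{ ends in }u}}\langle t\rangle,\qquad H_u=\sum_{\substack{t\text{ a first failure}\\ t\text{ ends in }u}}\langle t\rangle .$$

We omit the subscript when $u$ is empty. All words shorter than $\ell$ are valid, so

$$F=g(x)+\sum_{k=1}^{\ell-1}(2^Jz)^k. \tag{1}$$

**Lemma 1.** For every word $u$ and every label $a$,

$$F_u\,\langle a\rangle=F_{ua}+H_{ua}. \tag{2}$$

*Proof:* Appending $a$ to a valid word that ends in $u$ gives a word that ends in $ua$ and is either valid or a first failure. Deleting the last letter is the inverse map. ∎

## III. Refined Enumeration Methods

The two systems are indexed by

$$\mathcal W=\{w\in\mathcal V^{\ell-1}:\sigma(w)\ge W-J\},\qquad \mathcal B=\{w\in\mathcal V^{\ell-1}:\sigma(w)<W\}.$$

Labels lie between $0$ and $J$. Hence the last $\ell-1$ letters of a good word form an element of $\mathcal W$, and those of a bad word form an element of $\mathcal B$. When $\ell=1$, both sets consist of the empty word.

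### A. Refined Finite State Machine

For $w,w'\in\mathcal W$, with $i$ and $a$ ranging over labels, let

$$v(w)=\sum_{i:\ iw\text{ good}}\mu(iw),\qquad A(w',w)=\sum_{\substack{a:\ wa\text{ good}\\ wa\text{ ends in }w'}}\mu(a).$$

For $\ell\ge2$, the second sum has at most one term. Let $\mathbf 1$ denote the all-ones column vector.

**Theorem 1** ([1, Thm. 5], corrected). For all $\ell,J\ge1$ and $1\le W\le\ell J$, the $(\ell J,J,W)$-SSW code satisfies

$$g(x)=1+\sum_{k\ge\ell}\mathbf 1^{\mathrm T}A^{k-\ell}v\;z^{k}. \tag{3}$$

*Proof:* For $w\in\mathcal V^{\ell-1}$, the series $P_w=F_w-\langle w\rangle$ counts the codewords whose label word ends in $w$. Thus $g=1+\sum_wP_w$, and $P_w=0$ for $w\notin\mathcal W$.

If $wa$ is good, then $H_{wa}=0$, so (2) reads $F_{wa}=\langle wa\rangle+P_w\langle a\rangle$. Summing over the good words $wa$ that end in a given $w'\in\mathcal W$ yields

$$P_{w'}=z^\ell v(w')+z\sum_{w\in\mathcal W}A(w',w)P_w. \tag{4}$$

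Hence $P=z^\ell(I-zA)^{-1}v$, which gives (3). ∎

### B. Refined Cluster Equations

For $w\in\mathcal B$, a label $i$, and $1\le o\le\ell-1$, let $\mathcal O(i,o,w)$ be the set of words in $\mathcal B$ that end in $iw_1\cdots w_{o-1}$.

**Theorem 2** ([1, Thm. 6], corrected). For all $\ell,J\ge1$ and $1\le W\le\ell J$, the equations

$$c_w=-\sum_{i:\ iw\text{ bad}}\Bigg[z^\ell\mu(iw)+\sum_{o=1}^{\ell-1}z^{\ell-o}\mu(w_o\cdots w_{\ell-1})\sum_{w'\in\mathcal O(i,o,w)}c_{w'}\Bigg],\qquad w\in\mathcal B, \tag{5}$$

have a unique solution in power series in $z$. The $(\ell J,J,W)$-SSW code satisfies

$$g(x)+\sum_{k=1}^{\ell-1}(2^Jz)^k=\frac1{1-2^Jz-\sum_{w\in\mathcal B}c_w}. \tag{6}$$

*Proof:* Take $u$ empty in (2) and sum over $a$ to get

$$2^Jz\,F=(F-1)+H. \tag{7}$$

Next let $b=b_1\cdots b_\ell$ be bad. Multiply $F$ by $\langle b_1\rangle,\dots,\langle b_\ell\rangle$ in turn, applying (2) to the $F$-term each time. The last $F$-term is $F_b=0$, so

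$$F\,\langle b\rangle=\sum_{o=1}^{\ell}H_{b_1\cdots b_o}\,\langle b_{o+1}\cdots b_\ell\rangle. \tag{8}$$

Since $F$ has constant term $1$, we may define

$$c_w=-H_w/F\qquad(w\in\mathcal B).$$

Every first failure ends in exactly one word of $\mathcal B$. So if $u$ has length at most $\ell-1$, then $-H_u/F$ is the sum of $c_{w'}$ over the $w'\in\mathcal B$ that end in $u$. In particular, dividing (7) by $F$ gives $1/F=1-2^Jz-\sum_wc_w$. By (1), this is (6).

Now put $b=iw$ in (8), divide by $F$, and sum over the $i$ for which $iw$ is bad. The left side becomes $\sum_i z^\ell\mu(iw)$. On the right, the terms with $o=\ell$ add up to $H_w/F=-c_w$, and each term with $o<\ell$ equals

$$-z^{\ell-o}\mu(w_o\cdots w_{\ell-1})\sum_{w'\in\mathcal O(i,o,w)}c_{w'}.$$

This proves (5). The solution is unique because every unknown on the right of (5) is multiplied by a positive power of $z$. ∎

The systems have $|\mathcal W|\le\min\{J+1,W+1\}^{\ell-1}$ and $|\mathcal B|\le\min\{J+1,W\}^{\ell-1}$ unknowns. For the $(40,20,20)$ code these numbers are $21$ and $20$, as in [1].

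### C. Comparison with the Printed Statements

The sets $\mathcal W$ and $\mathcal B$ are those of [1]. System (5) is [1, Eq. (25)] term by term, since $\mu(a)=\binom Ja$ for every letter of a bad word and the terms with $i>J$ there vanish. Our statements differ from the printed ones in four places, and a change is necessary in each.

1. *The matrix.* The edge set defined for [1, Thm. 5] omits the condition that $wa$ be good. The matrix must also be transposed to act on $v$. The $(4,2,3)$ code has $2+9=11$ codewords of length $6$, according as the middle block has weight $1$ or $2$. The printed formula, with $w'_\ell$ read as the last letter of $w'$, gives $14$. Adding the condition without transposing gives $10$.

2. *Heavy blocks in the first formula.* For $W<J$, [1, Thm. 5] leaves blocks of weight above $W$ out of its states. We count them in $\mu(W)$. For the $(4,2,1)$ code, the printed formula gives $11$ codewords of length $4$ instead of $15$.

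3. *Heavy blocks in the second formula.* In place of $2^J$, the denominator in [1, Thm. 6] has $\sum_{i\le\min\{J,W-1\}}\binom Ji$. The two agree only for $W>J$. For the $(2,1,1)$ code, $c_0=-x^2/(1+x)$, and the printed fraction equals $1+x$. The right side of (6) is the Fibonacci series $(1+x)/(1-x-x^2)$.

4. *Short sequences.* The fraction in (6) also counts nonempty sequences of fewer than $\ell$ blocks, which are not codewords. They account for the polynomial on the left of (6), which is absent from [1, Thms. 3 and 6].

## IV. Other Enumeration Methods

Section III used only three facts about the labels:

- The multiplicities $\mu(a)$ sum to $2^J$.
- The labels of a window determine whether it meets the constraint.
- Good words end in elements of $\mathcal W$, and bad words end in elements of $\mathcal B$.

Any other labelling with these properties can be used in the same way.

### A. Arbitrary Window Lengths

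Write $L=\ell J-d$ with $0\le d<J$. Label a block by the pair $(r,s)$ of weights of its first $d$ and last $J-d$ bits, so that $\mu(r,s)=\binom dr\binom{J-d}s$. Call $(r_1,s_1)\cdots(r_\ell,s_\ell)$ good if $s_1+\sum_{j\ge2}(r_j+s_j)\ge W$, and bad otherwise. Let $\mathcal W$ and $\mathcal B$ consist of the suffixes of length $\ell-1$ of good and bad words, respectively.

**Theorem 3.** With these labels, Theorems 1 and 2 hold for every $(L,J,W)$-SSW code after $g(x)$ is replaced by $1+(2x)^d(g(x)-1)$. Each system has at most $\big((d+1)(J-d+1)\big)^{\ell-1}$ unknowns.

*Proof:* Put $d$ unconstrained bits in front of each codeword. This multiplies $g(x)-1$ by $(2x)^d$. Each window now consists of $\ell$ consecutive blocks without their first $d$ bits. The padded codewords are therefore exactly the sequences whose label words are valid and have length at least $\ell$, and the three facts above hold. ∎

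### B. The Unrefined Methods

Index a matrix $B$ by the $L$-bit strings of weight at least $W$. Set $B(b',b)=1$ if the last $L-J$ bits of $b'$ are the first $L-J$ bits of $b$, and $B(b',b)=0$ otherwise. This is the matrix $[\mathbb A^J]_{\ge W}$ of [1], because $J$ one-bit shifts lead from $b'$ to $b$ in exactly one way under this condition, and in no way otherwise.

**Theorem 4** ([1, Thms. 2–4], with correction 4 above).

(a) Every $(L,J,W)$-SSW code satisfies $g(x)=1+x^L\mathbf 1^{\mathrm T}(I-x^JB)^{-1}\mathbf 1$.

(b) Let $L=\ell J$, and let $b,b'$ range over the strings of $\ell$ blocks with total weight below $W$. The series $F$ in (1) equals $1/(1-2^Jz-\sum_bc_b)$, where the $c_b$ are the unique power series with

$$c_b=-z^\ell-\sum_{o=1}^{\ell-1}z^{\ell-o}\sum_{b'\text{ ending in }b_1\cdots b_o}c_{b'} .$$

*Proof:* (a) Let $P_b$ count the codewords with last window $b$. Such a codeword is $b$ itself, or a shorter codeword followed by the last $J$ bits of $b$. Hence

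$$P_b=x^L+x^J\sum_{b'}P_{b'}B(b',b). \tag{9}$$

Solving this system and using $g=1+\sum_bP_b$ gives the formula.

(b) Let each block be its own label, and put $c_b=-H_b/F$. Every first failure ends in exactly one bad word, so dividing (7) and (8) by $F$ gives the two formulas. Uniqueness follows as in Theorem 2. ∎

For $L=\ell J$, system (9) written in $z$ is the good-word cluster system [1, Eq. (16)]. This is the equivalence asserted in [1, Thm. 4].

## V. Properties of $(L,J,W)$-SSW Codes

The noiseless capacity is $C^{(L,J,W)}=\lim_{k\to\infty}(L+kJ)^{-1}\log_2M(L+kJ)$. To evaluate it we use Gelfand's formula [10, Cor. 5.6.14]: for any matrix norm, $\|A^k\|^{1/k}$ tends to the spectral radius $\lambda(A)$.

**Lemma 2.** With $A$ as in Theorem 1, $C^{(\ell J,J,W)}=J^{-1}\log_2\lambda(A)$.

*Proof:* For $w\in\mathcal W$ and $i=\min\{J,W\}$, the word $iw$ is good, so all entries of $v$ are positive. Thus $M(L+kJ)=\mathbf 1^{\mathrm T}A^kv$ lies between two fixed positive multiples of the entrywise $1$-norm of $A^k$. Gelfand's formula completes the proof. ∎

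*Remark:* The inequality $C^{(8,7,7)}>C^{(8,8,7)}$, found numerically in [1], can be checked by hand. In the $(8,7,7)$ code, set the two end bits of every window to one. The six interior bits of each window can then be filled independently in $7$ ways. Since $7^8>9^7$,

$$C^{(8,7,7)}\ge\tfrac17\log_27>\tfrac18\log_29=C^{(8,8,7)}.$$

### A. Numerical Example

For the $(4,2,3)$ code, $\mathcal W=\{1,2\}$ and

$$A=\begin{pmatrix}0&2\\1&1\end{pmatrix},\qquad v=\begin{pmatrix}2\\3\end{pmatrix}.$$

Theorem 1 gives $g=1+5z^2+11z^3+21z^4+\cdots$. Since $\lambda(A)=2$, the capacity is $1/2$.

For the same code, $\mathcal B=\{0,1,2\}$ and (5) reads

$$c_0=-z(4z+c_0+c_1+c_2),\qquad c_1=-2z(3z+c_0+c_1),\qquad c_2=-z(z+c_0).$$

The right side of (6) is then

$$\frac{1+3z-z^2-2z^3}{1-z-2z^2}=1+4z+5z^2+11z^3+21z^4+\cdots,$$

which is $g+4z$, as Theorem 2 requires.

## VI. Conclusion

Both refined enumerations of $(\ell J,J,W)$-SSW codes, in corrected form, follow from the identity $F_u\langle a\rangle=F_{ua}+H_{ua}$. Good windows have $H_{ua}=0$ and give the finite state machine. Bad windows have $F_{ua}=0$ and give the cluster equations, whose unknowns are the ratios $-H_w/F$. With two weights recorded per block, the same proof applies to every $L\ge J$.

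## References

[1] T.-Y. Wu, A. Tandon, L. R. Varshney, and M. Motani, "Skip-sliding window codes," arXiv:1711.09494, 2017.

[2] A. Tandon, M. Motani, and L. R. Varshney, "Subblock-constrained codes for real-time simultaneous energy and information transfer," *IEEE Trans. Inf. Theory*, vol. 62, no. 7, pp. 4212–4227, 2016.

[3] I. P. Goulden and D. M. Jackson, "An inversion theorem for cluster decompositions of sequences with distinguished subsequences," *J. London Math. Soc. (2)*, vol. 20, pp. 567–576, 1979.

[4] J. Noonan and D. Zeilberger, "The Goulden-Jackson cluster method: Extensions, applications and implementations," arXiv:math/9806036, 1998.

[5] E. J. Kupin and D. S. Yuster, "Generalizations of the Goulden-Jackson cluster method," arXiv:0810.5113, 2008.

[6] Y. Shen, C. Shangguan, Z. Lin, and G. Ge, "Constrained coding upper bounds via Goulden-Jackson cluster theorem," arXiv:2407.16449, 2024.

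[7] X. Jiang, S. Yang, and Y. Zhong, "Transfer matrices and Ehrhart theory for path and cyclic block polytopes," arXiv:2607.22008, 2026.

[8] L. J. Guibas and A. M. Odlyzko, "String overlaps, pattern matching, and nontransitive games," *J. Combin. Theory Ser. A*, vol. 30, pp. 183–208, 1981.

[9] R. P. Stanley, *Enumerative Combinatorics*, vol. 1, 2nd ed. Cambridge University Press, 2012.

[10] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge University Press, 2013.
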